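\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\emph{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ssN}{^{(N)}}

\title{Exact worst-case rates in the doubly uniform complete law of large numbers
for monotone functions with continuous mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averages of $N$ independent random functions of a time interval which
increase with the interval and vanish on empty intervals. For every continuous mean
function $m$, every $q>2$ and every $N$, we determine the largest expected uniform
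error allowed by a bound on the $L^q$ norm. The result is exact up to factors
depending only on $q$ and on the ratio of $\max m$ to that bound, provided the ratio
lies in $(0,1)$. It is expressed through a path metric induced by $m$. For uniformly
bounded continuous means, subexponential growth of the packing numbers of this metric
is necessary and sufficient for the doubly uniform complete law of large numbers to
hold for all arrays with these means and a square integrable dominating variable.
This replaces the H\"older condition and the restriction on the exponents in a theorem
of Hattori. For the class of H\"older continuous means we obtain the optimal rate for
every $q>1$.
\end{abstract}

\noindent MSC Primary 60F15; Secondary 60E15, 60G55

\section{Introduction.}

Fix $T>0$ and let $\Delta=\{t=(t_1,t_2)\mid 0\le t_1\le t_2\le T\}$. We write
$s\preceq t$ if $(s_1,s_2]\subset(t_1,t_2]$. Thus the diagonal points lie below all
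points, and $\top=(0,T)$ lies above all points. Let $\D$ be the set of real functions
on $\Delta$ which are non-decreasing for $\preceq$ and vanish on the diagonal. A $\D$
valued random variable is a stochastic process with sample functions in $\D$, such as
the number of points of a point process in $(t_1,t_2]$. For independent $\D$ valued
$Z_1,\dots,Z_N$ we put
\[
Y=\frac1N\sum_{i=1}^NZ_i,\qquad m=\E[Y],\qquad
\|Y-m\|=\sup_{t\in\Delta}|Y(t)-m(t)|.
\]
The letters $c,C$ denote positive constants which may change between occurrences.
Their dependence on parameters is shown by subscripts or stated in the text.

Hattori \cite[Theorem 1]{Hat} assumed that $\E[Z_i(\top)^q]\le M^q$ for some $q>2$,
and that $\E[Z_i]$ is $r$-H\"older continuous with constant $Mw_i$. With $w$ the
average of the $w_i$, he proved for $N\ge N_0(q,r)$ that
\begin{equation}\label{e:hat}
\E[\|Y-m\|^q]^{1/q}\le C_qM(1+Tw^{1/r})^{1/q}N^{-qr/(2qr+2r+2)}.
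\end{equation}
For triangular arrays he deduced complete convergence when $M$ and $w$ are bounded in
$N$ and $(q^2-2q-2)r>2$. We replace \eqref{e:hat} by a bound which holds for every
continuous $m$ and is attained for each $m$ separately.

Let $m\in\D$ be continuous. A \emph{zigzag} is a sequence $(x_0,\dots,x_l)$ in
$\Delta$ whose consecutive terms are comparable for $\preceq$. Its \emph{length} is
$\sum_j|m(x_j)-m(x_{j-1})|$. Let $d(s,t)$ be the infimum of the lengths of zigzags
from $s$ to $t$. This is a pseudometric, and we denote its closed balls by $B(t,\eps)$.
A set is \emph{$\eps$-separated} if its mutual distances exceed $\eps$, and
$K(\eps)=K_m(\eps)$ is the largest size of such a set.

Suppose $0<m(\top)\le1$. For $q>1$ put $q'=q/(q-1)$, and let $n=n_N$ be the largest
integer $n\ge0$ with
\begin{equation}\label{e:n}
\log K(2^{-n})\le N2^{-nq'}.
\end{equation}
For $q>2$ put $\theta=\frac{q-2}{2q-2}$ and $p=\frac{2q-2}{2q-3}$, and define
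\[
h_k(\mu)=\int\sqrt{\log\frac1{\mu(B(t,2^{-k}))}}\;\mu(dt),\qquad
\Gamma_n=\sup_\mu\Bigl(\sum_{k=1}^n\bigl(2^{-k\theta}h_k(\mu)\bigr)^p\Bigr)^{1/p},
\]
where $\mu$ ranges over the probability measures carried by $2^{-n}$-separated sets.
Finally, put
\[
\Phi_N(m)=2^{-n_N}+\frac{1+\Gamma_{n_N}}{\sqrt N}.
\]
Our main result is the following. We normalize $M=1$; the general case follows by scaling.

\begin{thm}\label{t:main}
Let $q>2$ and $N\ge1$, and let $m\in\D$ be continuous with $0<m(\top)\le1$.

(i) If $Z_1,\dots,Z_N$ are independent and $\D$ valued, $\E[Y]=m$, and
$\frac1N\sum_i\E[Z_i(\top)^q]\le1$, then
\[
\E[\|Y-m\|^q]^{1/q}\le C_q\,\Phi_N(m).
\]

(ii) There are i.i.d.\ $\D$ valued $Z_1,\dots,Z_N$, with a law depending on $N$, such
that $\E[Z_i]=m$, $\E[Z_i(\top)^q]\le1$, and
\[
\E[\|Y-m\|]\ge c_q\,m(\top)(1-m(\top))\,\Phi_N(m).
\]
\DDD
\end{thm}

The same metric decides the complete law of large numbers in the sense of Hsu and
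Robbins \cite{HR}. An \emph{array with means $m\ssN$} consists, for each $N$, of
independent $\D$ valued $Z\ssN_1,\dots,Z\ssN_N$ whose average $Y\ssN$ has expectation
$m\ssN$. Different rows may be dependent.

\begin{thm}\label{t:lln}
Let $m\ssN\in\D$, $N\ge1$, be continuous, with $\sup_Nm\ssN(\top)<\infty$. The
following are equivalent.
\begin{itemize}
\item[(a)] $N^{-1}\log K_{m\ssN}(\eps)\to0$ for every $\eps>0$.
\item[(b)] For every array with means $m\ssN$ which admits a random variable
$\zeta\ge0$ with $\E[\zeta^2]<\infty$ and
\begin{equation}\label{e:dom}
\frac1N\sum_{i=1}^N\PP[Z\ssN_i(\top)>x]\le\PP[\zeta>x],\qquad x>0,\ N\ge1,
\end{equation}
we have $\sum_N\PP[\|Y\ssN-m\ssN\|>\eps]<\infty$ for all $\eps>0$, and hence
$\|Y\ssN-m\ssN\|\to0$ almost surely.
\item[(c)] $\|Y\ssN-m\ssN\|\to0$ in probability for every uniformly bounded array with
means $m\ssN$ and i.i.d.\ entries in each row. \DDD
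\end{itemize}
\end{thm}

Condition \eqref{e:dom} is the mean domination of Gut \cite{Gut}. It holds with a square
integrable $\zeta$ if the $q$-th moments are bounded for some $q>2$. Square
integrability is already needed for real variables \cite{Er}. In Hattori's setting with
$M$ bounded, (a) holds as soon as $\log(2+w)=o(N)$, by \eqref{e:holderK} below. So no
relation between $q$ and $r$ is needed, and $w$ may grow at any subexponential speed.

The quantitative statement for H\"older continuous means is as follows. (If $r>1$, the
mean vanishes identically.)

\begin{cor}\label{c:holder}
Let $q>1$, $0<r\le1$, $M>0$, $w\ge0$ and $L=\log(2+wT^r)$. Let $Z_1,\dots,Z_N$ be
independent and $\D$ valued, with $\frac1N\sum_i\E[Z_i(\top)^q]\le M^q$ and
\[
|m(s)-m(t)|\le Mw\,(|s_1-t_1|^r+|s_2-t_2|^r),\qquad s,t\in\Delta.
\]
Then
\[
\E[\|Y-m\|^q]^{1/q}\le C_{q,r}\,M\times
\begin{cases}
\min\{1,\,L/N\}^{1/2},&q>2,\\[2pt]
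\min\{1,\,(L+\log N)/N\}^{1-1/q},&1<q\le2.
\end{cases}
\]
If $wT^r\ge1$, then for each $N$ some i.i.d.\ variables satisfying these assumptions
obey the reverse inequality for $\E[\|Y-m\|]$, with a constant $c_q$. \DDD
\end{cor}

Under a H\"older condition the bracketing numbers are polynomial. The order $N^{-1/2}$
for $q>2$ is therefore also within reach of the classical bracketing inequalities
\cite{Oss}, \cite[\S\S2.11, 2.14]{VW}, and we do not claim that order as new. It is also
classical for monotone processes with one parameter \cite[Example 2.11.16]{VW}.
Bracketing with majorizing measures \cite{AGOZ} gives finer sufficient conditions, and
limit laws for i.i.d.\ point processes indexed by Vapnik--Chervonenkis classes are
proved in \cite{FV}. Worst-case bounds with a $q$-th moment condition on the envelope are
studied in \cite{BK,Ch} for random vectors of given dimension and variance. The form of
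(a) recalls the criterion of \cite{VC}, but (a) involves only the mean. To our knowledge,
neither the exact order for a prescribed mean nor a necessary and sufficient condition
on the means was known.

Two constructions carry the proofs. In \S\ref{s:red} we use the topology of the plane to
turn a net for $d$ into brackets; this develops the staircase construction of
\cite{Hat}. In \S\ref{s:low} we realize all scales of an ultrametric subset of $\Delta$
in a single monotone random function with the given mean. The upper bounds are proved in
\S\ref{s:up}. In \S\ref{s:ex} we prove Corollary~\ref{c:holder} and exhibit a mean with
exact worst-case rate $N^{-1/2}(\log N)^{(2q-3)/(2q-2)}$.

\section{Reduction to finitely many points and zigzags.}\label{s:red}

In this section $m\in\D$ is continuous. We have $|m(s)-m(t)|\le d(s,t)$, with equality
for comparable points. Passing through the diagonal or through $\top$ shows that the
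diameter of $\Delta$ is $m(\top)$. Passing through
$s\vee t=(\min\{s_1,t_1\},\max\{s_2,t_2\})$ gives
\begin{equation}\label{e:join}
d(s,t)\le2m(s\vee t)-m(s)-m(t).
\end{equation}
Hence $d$ is continuous in the Euclidean topology, and $K(\eps)<\infty$. If
$0<m(\top)\le1$, then $K(1)=1$ and $K(\eps)\ge2$ for small $\eps$, so $n_N$ is well
defined. For $y\in\D$, monotonicity of $y$ and continuity of $m$ show that $\|y-m\|$ is
a supremum over the points with coordinates in $T\mathbb{Q}$. In particular, it is
measurable.

For a zigzag $\sigma=(x_0,\dots,x_l)$ put $\osc_\sigma y=\max_j|y(x_j)-y(x_0)|$. The
increment of a function in $\D$ along one step of $\sigma$ has a fixed sign. So if
$\E[Y]=m$, then
\begin{equation}\label{e:mean}
\frac1N\sum_i\E[\osc_\sigma Z_i]\le\operatorname{length}(\sigma),\qquad
\frac1N\sum_i\E[|Z_i(s)-Z_i(t)|]\le d(s,t).
\end{equation}

\begin{prp}\label{p:plane}
Let $\eps>0$, and let $S$ be an $\eps$-separated set of size $K=K(\eps)$. There is a
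family $\Sigma$ of at most $3K^2$ zigzags, each of length less than $3\eps$, such that
\[
\|y-m\|\le\max_{t\in S\cup\{\top\}}|y(t)-m(t)|+\max_{\sigma\in\Sigma}\osc_\sigma y+8\eps
\]
for every $y\in\D$. \DDD
\end{prp}

For $a\in[0,T]$ let $\ell_a$ be the segment from $(a,a)$ to $\top$. It is a chain for
$\preceq$. Each $t\ne\top$ lies on exactly one $\ell_a$, and its index
$a(t)=Tt_1/(t_1+T-t_2)$ is continuous in $t$.

We form $\Sigma$ from the following zigzags, each chosen with length less than $3\eps$.
For each pair $x,x'\in S$ with $d(x,x')\le2\eps$, take one from $x$ to $x'$. For each
$x\in S$ and $a\in\{0,T\}$ with $d(x,\ell_a)\le\eps$, take one from $x$ to a point of
$\ell_a$. There are at most $K^2+2K$ of them. The next lemma says that they cross every
$\ell_a$ near every level of $m$.

\begin{lem}\label{l:cross}
Let $4\eps\le v\le m(\top)-4\eps$ and $a\in[0,T]$. There are $\sigma\in\Sigma$, with
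starting point $x\in S$, vertices $u^-,u^+$ of $\sigma$, and $u\in\ell_a$, such that
\[
|m(x)-v|\le\eps,\qquad|m(u)-v|<4\eps,\qquad u^-\preceq u\preceq u^+.
\]
\DDD
\end{lem}

\begin{prf}
The compact set $\Delta_v=\{m=v\}$ avoids $\top$ and meets each $\ell_b$ in a non-empty
segment. If it were a disjoint union of two non-empty compact sets, their images under
$a(\cdot)$ would partition $[0,T]$ into two non-empty compact sets. So $\Delta_v$ is
connected.

By maximality of $S$, the closed sets $B(x,\eps)\cap\Delta_v$, $x\in S$, cover
$\Delta_v$. Hence there is a finite sequence of these sets in which consecutive members
intersect, the first meets $\ell_0$, and the last meets $\ell_T$. The corresponding
zigzags of $\Sigma$ join $\ell_0$ to $\ell_T$. Their starting points satisfy
$|m-v|\le\eps$, so all their vertices satisfy $|m-v|<4\eps$ and lie off the diagonal.

Join consecutive vertices by straight segments. Each segment is a chain between its
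endpoints, so $|m-v|<4\eps$ on the resulting curve. The curve therefore avoids $\top$,
and $a(\cdot)$ takes every value in $[0,T]$ on it. Take for $u$ a point of the curve on
$\ell_a$, and for $u^\pm$ the endpoints of a segment containing $u$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:plane}]
Let $t\in\ell_a$. If $m(t)>m(\top)-8\eps$, then $y(t)-m(t)\le y(\top)-m(\top)+8\eps$.
Otherwise apply Lemma~\ref{l:cross} with $v=m(t)+4\eps$. Since $m(u)>m(t)$ and $\ell_a$
is a chain, $t\preceq u\preceq u^+$. Hence
\[
y(t)-m(t)\le y(x)-m(x)+\osc_\sigma y+5\eps.
\]
If $m(t)<8\eps$, then $m(t)-y(t)<8\eps$. Otherwise take $v=m(t)-4\eps$. Then
$u^-\preceq u\preceq t$, and $m(t)-y(t)\le m(x)-y(x)+\osc_\sigma y+5\eps$.
\end{prf}

We use the proposition after truncation at a level $\tau>0$. Put $F_i=Z_i(\top)$ and
\begin{gather*}
X(t)=\frac1N\sum_i\bigl(Z_i(t)\wedge\tau-\E[Z_i(t)\wedge\tau]\bigr),\\
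V_\sigma=\frac1N\sum_i\tau\wedge\osc_\sigma Z_i,\qquad
\Theta=\frac1N\sum_i(F_i-\tau)_+.
\end{gather*}
Both $Z_i(t)$ and $\osc_\sigma Z_i$ lie in $[0,F_i]$. Proposition~\ref{p:plane} and
\eqref{e:mean} therefore give
\begin{equation}\label{e:trunc}
\|Y-m\|\le\max_{S\cup\{\top\}}|X|+\max_{\Sigma}V_\sigma+2\Theta+\E[\Theta]+8\eps,
\qquad\E[V_\sigma]\le3\eps.
\end{equation}

\section{Doubly uniform upper bounds.}\label{s:up}

For a finite metric space $(S,\rho)$ with closed balls $B_\rho$, Fernique's functional is
\[
\gamma(S,\rho)=\sup_\mu\int\!\!\int_0^\infty
\sqrt{\log\frac1{\mu(B_\rho(t,u))}}\;du\,\mu(dt),
\]
the supremum being over probability measures on $S$. It is equivalent, up to universal
factors, to Talagrand's $\gamma_2(S,\rho)$; see \cite[Chapter 3]{Tal} and \cite{BDOS}.
We collect the known results that we need.

\begin{prp}\label{p:known}
Let $(S,\rho)$ be a finite metric space.

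(i) If $G$ is a centered Gaussian vector with $\E[(G(s)-G(t))^2]=\rho(s,t)^2$, then
$\E[\max_SG]\ge c\,\gamma(S,\rho)$.

(ii) Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbb{R}^S$ with
$|\xi_i(t)|\le\tau$ and $\frac1N\sum_i\E[(\xi_i(s)-\xi_i(t))^2]\le\rho(s,t)^2$. Then
\[
\E\Bigl[\max_{s,t}\Bigl|\frac1N\sum_i(\xi_i(s)-\xi_i(t))\Bigr|\Bigr]
\le C\Bigl(\frac{\gamma(S,\rho)}{\sqrt N}+\frac{\tau\log|S|}N\Bigr).
\]

(iii) For $q\ge1$ and independent centered vectors $\xi_i$ in $\mathbb{R}^S$ with the
maximum norm,
\[
\E\Bigl[\Bigl\|\sum_i\xi_i\Bigr\|^q\Bigr]^{1/q}\le
C_q\Bigl(\E\Bigl[\Bigl\|\sum_i\xi_i\Bigr\|\Bigr]+\E[\max_i\|\xi_i\|^q]^{1/q}\Bigr).
\]

(iv) There is a universal integer $D\ge1$ with the following property. For each
probability measure $\mu$ on $S$ there are $U\subset S$, an ultrametric $\hat\rho$ on $U$
with $\rho\le\hat\rho\le D\rho$, and a probability measure $\nu$ on $U$, such that
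$\nu(B_\rho(t,u))\le\mu(B_\rho(t,Du))^{1/2}$ for all $t\in S$ and $u\ge0$. \DDD
\end{prp}

Part (i) is Talagrand's majorizing measure theorem \cite{Tal}. Part (ii) is Bernstein's
inequality combined with chaining for two distances \cite[\S4.5]{Tal}, the second
distance being a multiple of the discrete one. Part (iii) is the Hoffmann-J{\o}rgensen
inequality \cite[Theorem 6.20]{LT}. Part (iv) is the ultrametric skeleton theorem of
Mendel and Naor \cite[Theorem 1.1]{MN}.

From now on, when $q$, $m$ and $N$ are given, we write $n=n_N$, $\delta=2^{-n}$ and
$\tau=\delta^{-1/(q-1)}$. Then \eqref{e:n} reads
\begin{equation}\label{e:balance}
\tau\log K(\delta)\le N\delta.
\end{equation}

\begin{prf}[Proof of Theorem~\ref{t:main}(i)]
We allow every $q>1$, and show also that
\begin{equation}\label{e:smallq}
\E[\|Y-m\|^q]^{1/q}\le C_q(\delta+N^{-1/q'})\qquad\text{if }1<q\le2.
\end{equation}
Proposition~\ref{p:known}(iii), applied to finite subsets of $\Delta$, gives
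\[
\E[\|Y-m\|^q]^{1/q}\le C_q\bigl(\E[\|Y-m\|]+N^{-1/q'}\bigr).
\]
So it suffices to bound the first moment. If $K(\delta)=1$, then $m(\top)\le\delta$ and
$\E[\|Y-m\|]\le2\delta$. Assume $K=K(\delta)\ge2$, and use \eqref{e:trunc} with
$\eps=\delta$.

The moment condition gives $\E[\Theta]\le\tau^{1-q}=\delta$. Since $e^u\le1+2u$ on
$[0,1]$, we have $\E[e^{NV_\sigma/\tau}]\le e^{6N\delta/\tau}$. By Jensen's inequality
and \eqref{e:balance},
\[
\E[\max_\Sigma V_\sigma]\le6\delta+\frac\tau N\log(3K^2)\le10\delta.
\]
It remains to bound $\max|X|$ over $S\cup\{\top\}$. If $q\le2$, then
$\frac1N\sum_i\E[(F_i\wedge\tau)^2]\le\tau^{2-q}=\tau\delta$. Bernstein's inequality and
\eqref{e:balance} give
\[
\E[\max_{S\cup\{\top\}}|X|]\le
C\Bigl(\sqrt{\frac{\tau\delta\log K}N}+\frac{\tau\log K}N\Bigr)\le C\delta,
\]
which proves \eqref{e:smallq}.

Let $q>2$. Then $\E[|X(t)|]\le N^{-1/2}$ for each $t$, so we need only bound the
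increments of $X$ on $S$. Let $I$ be uniform on $\{1,\dots,N\}$ and independent of the
$Z_i$. Put $F=F_I$ and $d\tilde\PP=F\,d\PP$. Let $F^*$ be the non-increasing
rearrangement of $F$ with respect to $\tilde\PP$, and define
\[
\psi(u)=\Bigl(\int_0^uF^*(v)\,dv\Bigr)^{1/2},\qquad\psi_k=\psi(2^{-k}).
\]
The function $\psi$ is concave, non-decreasing, and positive for $u>0$. Hence
$\rho=\psi\circ d$ is a metric on $S$.

For $J=|Z_I(s)-Z_I(t)|$ we have $0\le J/F\le1$, and
$\int(J/F)\,d\tilde\PP\le d(s,t)$ by \eqref{e:mean}. The Hardy--Littlewood rearrangement
inequality gives
\[
\E[J^2]\le\E[JF]=\int\frac JF\,F\,d\tilde\PP\le\rho(s,t)^2.
\]
Truncation and centering do not increase this bound. Proposition~\ref{p:known}(ii) and
\eqref{e:balance} now yield
\begin{equation}\label{e:chain}
\E[\max_{s,t\in S}|X(s)-X(t)|]\le C\bigl(\gamma(S,\rho)N^{-1/2}+\delta\bigr).
\end{equation}

We have $\int(F^*)^{q-1}=\E[F^q]\le1$, and $\psi(u)^2/u$ is non-increasing. By Hardy's
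inequality with exponent $q-1>1$,
\[
\sum_{k\ge1}(2^{k\theta}\psi_k)^{2q-2}=\sum_{k\ge1}2^{-k}(2^k\psi_k^2)^{q-1}
\le2\int_0^1\Bigl(\frac{\psi(u)^2}u\Bigr)^{q-1}du\le C_q.
\]
For $u\ge\psi_k$ the ball $B_\rho(t,u)$ contains $B(t,2^{-k})\cap S$. The latter set is
$S$ for $k=0$ and $\{t\}$ for $k=n$. Moreover $\psi_{k-1}\le2\psi_k$. Since $p$ and
$2q-2$ are conjugate exponents, H\"older's inequality gives
\[
\gamma(S,\rho)\le2\sup_\mu\sum_{k=1}^n\psi_kh_k(\mu)\le C_q\Gamma_n,
\]
where $\mu$ ranges over the probability measures on $S$. Together with \eqref{e:chain},
this proves the assertion.
\end{prf}

\begin{prf}[Proof of (a)$\Rightarrow$(b) in Theorem~\ref{t:lln}]
Fix $\eps>0$. In this proof we choose $\tau$, independently of $N$, so that
$\E[(\zeta-\tau)_+]\le\eps$. Apply \eqref{e:trunc} to the $N$-th row, and note that
$\E[\Theta]\le\eps$. By Hoeffding's inequality, the probability that $\max|X|>\eps$ or
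$\max V_\sigma>4\eps$ is at most
\[
7K_{m\ssN}(\eps)^2\exp(-2N\eps^2/\tau^2),
\]
which is summable by (a). For $\Theta$ we use the classical truncation of $F_i$ at $N$,
followed by Markov's inequality for the fourth moment:
\[
\PP[\Theta>2\eps]\le N\PP[\zeta>N]
+\frac C{\eps^4}\Bigl(\frac{\E[(\zeta\wedge N)^4]}{N^3}+\frac{\E[\zeta^2]^2}{N^2}\Bigr).
\]
This is summable because $\E[\zeta^2]<\infty$. Outside these events,
$\|Y\ssN-m\ssN\|\le18\eps$.
\end{prf}

\section{Large fluctuations with a prescribed mean.}\label{s:low}

Let $q>1$, and let $m\in\D$ be continuous with $0<m(\top)\le1$. Call a bounded $\D$
valued random variable $W$ \emph{admissible} if $m-\E[W]\in\D$ and $\E[W(\top)^q]\le1$.
For such $W$, the function
\begin{equation}\label{e:Z}
Z=m+(1-m(\top))(W-\E[W])
\end{equation}
is $\D$ valued and has mean $m$. By Minkowski's inequality, $\E[Z(\top)^q]\le1$. With
$W_1,\dots,W_N$ independent copies of $W$, put
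\[
e_N(W)=\E\Bigl[\Bigl\|\frac1N\sum_i(W_i-\E[W])\Bigr\|\Bigr],\qquad
E_N=\sup_{W\text{ admissible}}e_N(W).
\]
Taking $W=m$ or $W=0$ with equal probabilities gives
\begin{equation}\label{e:trivial}
E_N\ge c\,m(\top)N^{-1/2}.
\end{equation}
The purpose of this section is the following bound.

\begin{prp}\label{p:low}
If $q>2$, then $\Phi_N(m)\le C_q(E_N+N^{-1/2})$. \DDD
\end{prp}

The main step is to find monotone functions, one for each scale, which cut prescribed
subsets out of a finite set and whose increments together do not exceed those of $m$.

\begin{lem}\label{l:cut}
Let $U\subset\Delta$ be finite and non-empty, with
\begin{equation}\label{e:flat}
|m(s)-m(t)|\le\tfrac12d(s,t),\qquad s,t\in U.
\end{equation}
Let $\kappa>0$ and $\eps_k=\kappa2^{-k}$. Call $H\subset U$ a $k$-cut if
$d(s,t)\ge\eps_k$ whenever $s\in H$ and $t\in U\setminus H$. To each $k\ge1$ and each
$k$-cut $H$ one can assign $f_{k,H}\in\D$ such that $f_{k,H}\le\eps_k$,
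\[
f_{k,H}(s)-f_{k,H}(t)=\frac{\eps_k}{60}\bigl(1_H(s)-1_H(t)\bigr),\qquad s,t\in U,
\]
and $m-\sum_{k=1}^lf_{k,H_k}\in\D$ for every $l$ and every choice of $k$-cuts $H_k$.
\DDD
\end{lem}

\begin{prf}
Lipschitz constants refer to $d$. By \eqref{e:flat}, the McShane extension
$\phi(t)=\min_{u\in U}(d(t,u)-2m(u))$ is $1$-Lipschitz and equals $-2m$ on $U$. Thus
$g=2m+\phi$ is $3$-Lipschitz, vanishes on $U$, and satisfies $g(t)-g(s)\ge d(s,t)$ for
$s\preceq t$.

Put $f_{k,H}=0$ if $H$ is empty or equal to $U$. Otherwise put
\[
g_{k,H}=g+(\eps_k-d(\cdot,H))_+,\qquad
f_{k,H}=\frac1{20}\min\Bigl\{\frac{\eps_k}3,\Bigl(g_{k,H}-\frac{\eps_k}3\Bigr)_+\Bigr\}.
\]
The function $g_{k,H}$ is non-decreasing and $4$-Lipschitz, and it equals $\eps_k1_H$ on
$U$. So $f_{k,H}$ is non-decreasing and equals $\eps_k1_H/60$ on $U$. It vanishes on the
diagonal, because the diagonal lies below the points of $U\setminus H$.

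Now fix the $H_k$, ignoring the trivial ones, and put
$O_k=\{\eps_k/3<g_{k,H_k}<2\eps_k/3\}$. We claim that a point $t$ lies in at most five of
the $O_k$. If $t\in O_k$, the Lipschitz bound gives $d(t,U)>\eps_k/12$. If also
$d(t,H_k)<\eps_k$, then $d(t,U)<\eps_k<12\,d(t,U)$, which allows at most four values of
$k$. Otherwise $g_{k,H_k}(t)=g(t)$, so $\frac32g(t)<\eps_k<3g(t)$, which allows at most
one. This proves the claim.

Let $s\preceq t$. If $s$ is on the diagonal, replace it by $(t_1,t_1)$. The segment from
$s$ to $t$ is then a chain. For $v\in[m(s),m(t)]$ choose $x_v$ on it with $m(x_v)=v$. We
have $d(x_v,x_{v'})=|v-v'|$, and the extreme points $x_{m(s)},x_{m(t)}$ are at distance
$0$ from $s,t$ respectively. Hence $v\mapsto g_{k,H_k}(x_v)$ is non-decreasing and
$4$-Lipschitz, and
\[
f_{k,H_k}(t)-f_{k,H_k}(s)\le\tfrac15\operatorname{Leb}\{v\mid x_v\in O_k\}.
\]
By the claim, the sum over $k$ is at most $m(t)-m(s)$.
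\end{prf}

We first apply this at a single scale.

\begin{lem}\label{l:one}
Let $0<\eps\le1/2$ and $\pi=\eps^{q'}$. Let $j$ be an integer with $1\le j\le N\pi$ and
$K(\eps)\ge3\cdot2^j/\eps$. Then there is an admissible $W\le\eps/\pi$ with
$e_N(W)\ge c\,\eps j/(N\pi)$. \DDD
\end{lem}

\begin{prf}
Cover $[0,1]$ by at most $3/\eps$ intervals of length $\eps/2$. By the pigeonhole
principle there is an $\eps$-separated set $U$ with $|U|\ge2^j$ on which $m$ varies by at
most $\eps/2$. Then \eqref{e:flat} holds, and with $\kappa=2\eps$ every subset of $U$ is
a $1$-cut.

Let $H$ be a uniformly distributed subset of $U$, and let $\eta$ be an independent
Bernoulli variable with mean $\pi$. Put $W=\eta f_{1,H}/\pi$. It is admissible, since
$\pi^{1-q}\eps^q=1$, and $\E[W]$ is constant on $U$. For a fixed $t\in U$ we get
\[
2e_N(W)\ge\frac\eps{60N\pi}\,
\E\Bigl[\max_{s\in U}\sum_i\eta_i\bigl(1_{H_i}(s)-1_{H_i}(t)\bigr)\Bigr].
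\]
The maximum is non-negative. A binomial median is at least $\lfloor N\pi\rfloor$, so
$\sum_i\eta_i\ge j$ with probability at least $1/2$. Condition on such $\eta_i$, and
consider the first $j$ sets $H_i$ with $\eta_i=1$. Using only these sets, choose $s$
lying in as many of them as possible. It lies in all of them with probability at least
$1-(1-2^{-j})^{|U|}\ge1-e^{-1}$. The other indices contribute mean zero. The conditional
expectation of the maximum is therefore at least $(1-e^{-1})j-j/2\ge j/8$.
\end{prf}

To use all scales at once we compare with a Gaussian vector. The proof is Lindeberg's
replacement applied to the smooth maximum, a familiar device in Gaussian approximation of
maxima; see \cite{CCK}.

\begin{lem}\label{l:gauss}
Let $U$ be finite, and let $\xi$ be a bounded centered vector in $\mathbb{R}^U$ with
$|\xi(s)-\xi(t)|\le\tau$ for all $s,t$. Let $G$ be centered Gaussian with the same
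covariance. Then independent copies of $\xi$ satisfy
\[
\E\Bigl[\max_U\frac1N\sum_{i=1}^N\xi_i\Bigr]\ge
\frac{\E[\max_UG]}{2\sqrt N}-\frac{\tau\log|U|}N.
\]
\DDD
\end{lem}

\begin{prf}
By scaling, let $\tau=1$. Put $\Psi(x)=\log\sum_te^{x(t)}$. Fix $x\in\mathbb{R}^U$, and
write $\lambda_t=e^{x(t)-\Psi(x)}$ and $\bar y=\sum_t\lambda_ty(t)$. Then
\[
\Psi(x+y)=\Psi(x)+\bar y+\log\sum_t\lambda_te^{y(t)-\bar y}.
\]
Put $Q=\sum_t\lambda_t(\xi(t)-\bar\xi)^2\le1$. Since $e^u\ge1+u+u^2/3$ for $u\ge-1$,
\[
\E[\Psi(x+\xi)]-\Psi(x)\ge\E[\log(1+Q/3)]\ge\E[Q]/4.
\]
With $v_t=\E[(\xi(t)-\bar\xi)^2]\le1$, Jensen's inequality gives
\[
\E[\Psi(x+G/2)]-\Psi(x)\le\log\sum_t\lambda_te^{v_t/8}
\le\sum_t\lambda_tv_t/4=\E[Q]/4.
\]
Replacing the summands one at a time, we obtain
$\E[\Psi(\sum_i\xi_i)]\ge\E[\Psi(\sqrt N\,G/2)]$. Finally,
$\max x\le\Psi(x)\le\max x+\log|U|$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:low}]
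Put $\eps=\delta/2$ and $\pi=\eps^{q'}$. By maximality of $n$, $K(\eps)>e^{N\pi}$. Note
that $q'=2-2\theta$. If $\eps\ge C_0N^{-1/2}$, then $N\pi\ge C_0^2\eps^{-2\theta}$. For
$C_0$ large depending on $q$, this implies $N\pi\ge1$ and $(e/2)^{N\pi}\ge3/\eps$. Then
Lemma~\ref{l:one} with $j=\lfloor N\pi\rfloor$ gives $E_N\ge c\eps$. In all cases,
therefore,
\begin{equation}\label{e:lowdelta}
\delta\le C_q(E_N+N^{-1/2}).
\end{equation}
It remains to show, for $n\ge1$, that
\begin{equation}\label{e:lowgamma}
E_N\ge\frac{c_q\Gamma_n-C_q}{\sqrt N}-\delta.
\end{equation}
Sums over $k$ below run from $1$ to $n$.

\smallskip
\emph{Step 1: weights.} By duality there are a probability measure $\mu$ on a
$\delta$-separated set and numbers $\beta_k\ge0$ with $\sum_k\beta_k^{2q-2}=1$ and
$\sum_k2^{-k\theta}\beta_kh_k(\mu)\ge\Gamma_n/2$. Put
\[
b_k=\max_{k\le j\le n}2^{-(j-k)\theta/2}\max\{\beta_j,2^{-j/(2q-2)}\},\qquad
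a_k=2^{-k\theta}b_k.
\]
Then $b_k\ge\beta_k$, and
\begin{equation}\label{e:b}
2^{-k/(2q-2)}\le b_k\le1,\qquad\sum_kb_k^{2q-2}\le C_q,\qquad
a_{k+1}\le2^{-\theta/2}a_k.
\end{equation}
In particular $A=\sum_ka_k\le C_q$. The function
\[
J_\mu(t)=\sum_ka_k\sqrt{\log\frac1{\mu(B(t,2^{-k}))}}
\]
satisfies $\int J_\mu\,d\mu\ge\Gamma_n/2$.

We turn this into a pointwise bound. Let $\Lambda$ be the maximum of
$\min_VJ_{\mu(\cdot\mid V)}$ over the non-empty subsets $V$ of the support of $\mu$.
Since $\mu(\cdot\mid V)\le\mu/\mu(V)$, we have
$\min_VJ_\mu\le\Lambda+A\sqrt{\log(1/\mu(V))}$. Taking level sets of $J_\mu$ for $V$
gives $\mu(J_\mu\ge\Lambda+Ax)\le e^{-x^2}$ for $x\ge0$. Hence
$\int J_\mu\,d\mu\le\Lambda+A$. After conditioning $\mu$ on a suitable set, we may
assume that $J_\mu\ge\Gamma_n/2-A$ on its support.

\smallskip
\emph{Step 2: a tree.} Apply Proposition~\ref{p:known}(iv) to the support of $\mu$ with
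the metric $d$. This gives $U$, $\hat\rho$ and $\nu$. For $1\le k\le n$, call the classes
of the equivalence relation $\hat\rho\le2^{-k}/D$ the $k$-cells, and let $U$ be the only
$0$-cell. Write $A_k(t)$ for the $k$-cell of $t$.

These partitions are nested, and the $n$-cells are single points. A $k$-cell has
$d$-diameter at most $2^{-k}$. Distinct $k$-cells are at distance at least
$\eps_k=\kappa2^{-k}$, where $\kappa=D^{-2}$. Moreover,
\[
\nu(A_k(t))\le\mu(B(t,2^{-k}))^{1/2}.
\]

\smallskip
\emph{Step 3: pruning.} We modify $\nu$ for $k=0,1,\dots,n-1$ in turn. In each $k$-cell
of positive mass, cover the range of $m$ by $4D^2$ intervals of length $\eps_{k+1}/2$.
Keep only the points corresponding to an interval of largest mass, and rescale so that
the cell retains its mass. The mass of a $k$-cell is multiplied by at most $4D^2$ in each
of the first $k$ operations, and is unchanged afterwards.

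Denote the final measure again by $\nu$ and its support by $U$, and restrict the cells to
$U$. For every $t\in U$,
\begin{equation}\label{e:tree}
\sum_ka_k\sqrt{\log\frac1{\nu(A_k(t))}}\ge
\frac{J_\mu(t)}{\sqrt2}-\sum_ka_k\sqrt{k\log(4D^2)}\ge\frac{\Gamma_n}3-C_q.
\end{equation}
For distinct $s,t\in U$ let $k(s,t)$ be the least $k$ with $A_k(s)\ne A_k(t)$. By
construction,
\[
|m(s)-m(t)|\le\eps_{k(s,t)}/2\le d(s,t)/2.
\]
So \eqref{e:flat} holds, and every union of $k$-cells is a $k$-cut.

\smallskip
\emph{Step 4: the random function.} Let $H_k$ contain each $k$-cell independently with
probability $1/2$. Put
\[
\pi_k=2^{-2k}a_k^{-2}=2^{-kq'}b_k^{-2}.
\]
By \eqref{e:b}, $\pi_k\le2^{-k}$. Independently of the $H_k$, choose the index $k$ with
probability $\pi_k$ and set $W=\lambda f_{k,H_k}/\pi_k$. With the remaining probability
set $W=0$. Here $\lambda\in(0,1]$ is a constant.

We have $\E[W]=\lambda\sum_k\E[f_{k,H_k}]$, so $m-\E[W]\in\D$ by Lemma~\ref{l:cut}. Also
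\[
\E[W(\top)^q]\le\lambda^q\sum_k\pi_k^{1-q}2^{-kq}=\lambda^q\sum_kb_k^{2q-2}.
\]
Thus $W$ is admissible for a choice of $\lambda$ depending only on $q$. Furthermore
$0\le W\le\max_k2^{k/(q-1)}b_k^2\le\tau$, and $\E[W]$ is constant on $U$.

Put $\rho_k=(\sum_{j=k}^na_j^2)^{1/2}$ and $\rho_{n+1}=0$. For distinct $s,t\in U$,
\[
\E[(W(s)-W(t))^2]=\frac12\Bigl(\frac{\lambda\kappa}{60}\Bigr)^2\rho_{k(s,t)}^2.
\]
For the metric $\rho_{k(s,t)}$, the ball around $t$ with radius in $[\rho_{k+1},\rho_k)$
is $A_k(t)$. The geometric decay in \eqref{e:b} gives $\rho_k\le C_qa_k$, and hence
\[
\rho_k-\rho_{k+1}=\frac{a_k^2}{\rho_k+\rho_{k+1}}\ge c_qa_k.
\]
Let $G$ be the centered Gaussian vector with the covariance of $W$ on $U$.
Proposition~\ref{p:known}(i), with the measure $\nu$ in the definition of $\gamma$, and
\eqref{e:tree} give $\E[\max_UG]\ge c_q\Gamma_n-C_q$. Finally, $U$ is
$\delta$-separated, so $\tau\log|U|\le N\delta$ by \eqref{e:balance}.
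Lemma~\ref{l:gauss}, applied to $W-\E[W]$ on $U$, proves \eqref{e:lowgamma}.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{t:main}(ii)]
Proposition~\ref{p:low} and \eqref{e:trivial} give $E_N\ge c_q\,m(\top)\Phi_N(m)$. Choose
an admissible $W$ with $e_N(W)\ge E_N/2$, and take independent copies of \eqref{e:Z}.
\end{prf}

\begin{prf}[Completion of the proof of Theorem~\ref{t:lln}]
Clearly (b) implies (c). Suppose that (a) fails. By scaling, assume $m\ssN(\top)\le1/2$.
There are $a>0$ and $\eps\in(0,1/2]$ with $K_{m\ssN}(\eps)\ge e^{aN}$ for infinitely many
$N$. For all large $N$ among these, Lemma~\ref{l:one} applies with $q=2$ and
$j=\lfloor N\min\{a,\eps^2\}\rfloor$. Then \eqref{e:Z} gives i.i.d.\ rows bounded by
$1+1/\eps$, for which $\E[\|Y\ssN-m\ssN\|]$ is bounded away from $0$. For the other $N$
put $Z\ssN_i=m\ssN$. By bounded convergence, (c) fails.
\end{prf}

Let $R_N(m)$ be the supremum of $\E[\|Y-m\|^q]^{1/q}$ under the assumptions of
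Theorem~\ref{t:main}(i). We can now say exactly when it has the order $N^{-1/2}$.

\begin{cor}\label{c:root}
Let $q>2$, and let $m\in\D$ be continuous with $0<m(\top)<1$. Then
$R_N(m)=O(N^{-1/2})$ if and only if $\sup_n\Gamma_n<\infty$. \DDD
\end{cor}

\begin{prf}
The sequence $\Gamma_n$ is non-decreasing, and $n_N\to\infty$. The uniform measure on a
largest $2^{-k}$-separated set gives
\begin{equation}\label{e:gammaK}
\Gamma_k\ge2^{-k\theta}\sqrt{\log K(2^{-k})}.
\end{equation}
For $k=n_N+1$ the right side is at least $2^{-k}\sqrt N$. Hence
\[
\Gamma_{n_N}\le\sqrt N\,\Phi_N(m)\le1+3\Gamma_{n_N+1},
\]
and Theorem~\ref{t:main} applies.
\end{prf}

\section{Examples with H\"older and logarithmic continuity.}\label{s:ex}

The set $\Delta$ splits into at most $K(2^{-k-1})$ sets of diameter at most $2^{-k}$. So
$\int\mu(B(t,2^{-k}))^{-1}\mu(dt)\le K(2^{-k-1})$, and Jensen's inequality gives
\begin{equation}\label{e:hK}
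h_k(\mu)\le\sqrt{\log K(2^{-k-1})}.
\end{equation}

\begin{prf}[Proof of Corollary~\ref{c:holder}]
By scaling, let $M=T=1$. We may assume $m(\top)>0$. The bound
$\E[\|Y-m\|^q]^{1/q}\le2$ is immediate. By \eqref{e:join},
$d(s,t)\le w(|s_1-t_1|^r+|s_2-t_2|^r)$. Covering $\Delta$ by squares, we get
\begin{equation}\label{e:holderK}
K(\eps)\le\bigl(1+(2w/\eps)^{1/r}\bigr)^2,\qquad\log K(2^{-k})\le C_r(L+k).
\end{equation}
For $\eps=2^{-n-1}$, maximality of $n$ gives $N\eps^{q'}\le C_r(L+n+1)$.

If $q>2$, this implies $N\eps^2\le C_r\eps^{2\theta}(L+n+1)\le C_{q,r}L$. Also
$\Gamma_n\le C_{q,r}\sqrt L$ by \eqref{e:hK}. Now apply Theorem~\ref{t:main}(i). If
$q\le2$, then either $\eps\le1/N$ or $n+1\le\log_2N$. In both cases
$\eps\le C_{q,r}((L+\log N)/N)^{1/q'}$, and we apply \eqref{e:smallq}.

For the lower bounds let $w\ge1$ and $h=w^{-1/r}\le1/w$, and put
\[
m(t)=\tfrac12\min\{1,(t_2-t_1)/h\}.
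\]
This satisfies the H\"older condition, and $m(\top)=1/2$. The set
\[
\Delta'=\{0\le t_1\le1/4,\ h/4\le t_2-t_1\le3h/4\}
\]
has area $h/8$. A zigzag of length less than $1/8$ starting in $\Delta'$ stays in
$\{0<m<1/2\}$, where the length of a step is its $\ell^1$ length divided by $2h$. So for
$\eps<1/8$, a $d$-ball of radius $\eps$ centered in $\Delta'$ has area at most
$8h^2\eps^2$. Hence
\[
K(\eps)\ge\frac w{64\eps^2},\qquad0<\eps<1/8.
\]

Let $q>2$. Either $n\le3$, and $\Phi_N(m)\ge1/8$, or
$\Gamma_n\ge\Gamma_4\ge2^{-4\theta}\sqrt{\log(4w)}$ by \eqref{e:gammaK}.
Theorem~\ref{t:main}(ii) gives the assertion.

Let $q\le2$. Put $\Lambda=\log(2Nw)$, which is comparable to $L+\log N$, and
\[
\eps=\frac1{400}\min\{1,\Lambda/N\}^{1/q'},\qquad\pi=\eps^{q'}.
\]
Then $N\pi=400^{-q'}\min\{N,\Lambda\}\le\Lambda/(2q')$, and
\[
\frac{\eps K(\eps)}3\ge\Bigl(\frac{2wN}\Lambda\Bigr)^{1/q'}\ge e^{\Lambda/(2q')}
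\ge2^{N\pi}.
\]
If $N\pi\ge1$, Lemma~\ref{l:one} with $j=\lfloor N\pi\rfloor$ gives $E_N\ge c\eps$.
Otherwise $N\le C_q$, and \eqref{e:trivial} gives $E_N\ge c_q$. In both cases
\eqref{e:Z} supplies the required variables.
\end{prf}

The modulus of continuity of $m$ does not by itself determine the rate. Let
$m(t)=\varphi(t_2)-\varphi(t_1)$, where $\varphi$ is any continuous non-decreasing
function with $0<m(\top)\le1$. This is the mean of the increments of a counting process
with expectation $\varphi$. By \eqref{e:join}, $K(\eps)\le(1+2/\eps)^2$. The proof above
then gives $R_N(m)\le C_qN^{-1/2}$ for $q>2$, however irregular $\varphi$ is, and whether
or not the sample functions are additive.

Our last example shows that the exponent $p$ appears in actual rates. Let $T=1$ and
$\alpha>0$. Put
\[
\omega(x)=c_\alpha\bigl(\alpha+1+\log(1/x)\bigr)^{-\alpha},\quad0<x\le1,\qquad
\omega(0)=0,
\]
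with $c_\alpha$ chosen so that $\omega(1/2)=1/4$. This function is increasing and
concave. Define $m_\alpha\in\D$ by
\[
m_\alpha(t)=\tfrac14+\operatorname{sgn}(x)\,\omega(|x|),\qquad x=t_2-t_1-\tfrac12.
\]

\begin{thm}\label{t:log}
Let $q>2$ and $\alpha_*=(q-1)/(q-2)$. For $N\ge2$, up to factors depending only on $q$
and $\alpha$,
\[
R_N(m_\alpha)\asymp
\begin{cases}
N^{-1/2},&\alpha>\alpha_*,\\
N^{-1/2}(\log N)^{(2q-3)/(2q-2)},&\alpha=\alpha_*,\\
N^{-\alpha/(1+\alpha q')},&\alpha<\alpha_*.
\end{cases}
\]
\DDD
\end{thm}

\begin{prf}
Constants here may depend on $q$ and $\alpha$, and it suffices to consider large $N$. By
\eqref{e:join} and concavity, $d(s,t)\le C\omega(|s-t|_1)$ for $|s-t|_1\le1$. Hence
$\log K(\eps)\le C\eps^{-1/\alpha}$ for $\eps\le1$, and $h_k(\mu)\le C2^{k/(2\alpha)}$ by
\eqref{e:hK}.

Conversely, let $s,t$ lie on the line $x=0$, with $d(s,t)\le\eps$ and $\eps$ small. A
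zigzag from $s$ to $t$ of length less than $2\eps$ stays in the strip
$|x|\le x_\eps=\omega^{-1}(2\eps)$. There the length of a step is at least
$\omega'(x_\eps)$ times its $\ell^1$ length. Therefore
\[
|s-t|_1\le\frac{2\eps}{\omega'(x_\eps)}
=\frac{x_\eps(\alpha+1+\log(1/x_\eps))}\alpha\le\exp(-c_1\eps^{-1/\alpha})
\]
for some $c_1>0$. For large $n$, take the points of $\Delta$ on this line with $\ell^1$
spacing $2\exp(-c_12^{n/\alpha})$. They are $2^{-n}$-separated. Their uniform measure
satisfies $\mu(B(t,2^{-k}))\le C\exp(-c_12^{k/\alpha})$ on its support for
$k_0\le k\le n$, where $k_0$ is a constant. Thus, for large $n$,
\[
\log K(2^{-n})\asymp2^{n/\alpha},\qquad
\Gamma_n\asymp\Bigl(\sum_{k=1}^n2^{kp(1/(2\alpha)-\theta)}\Bigr)^{1/p}.
\]
It follows that $2^{-n_N}\asymp N^{-\alpha/(1+\alpha q')}$. Since $\alpha_*=1/(2\theta)$
and $m_\alpha(\top)=1/2$, Theorem~\ref{t:main} gives the three cases.
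\end{prf}

\end{document}
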